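# Power-Law Relaxation and the Multiplicative Aging Law of a Long Range Spin-Glass Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N\to\infty$ equations of the pure spherical $p$-spin model, $p\ge3$, quenched from a random configuration to any temperature $0<T<T_d$. We make no ansatz. Outside a set of times of zero density, the energy approaches the threshold and the magnetization vanishes at least as fast as a power of time. At all late times, the aging correlations are asymptotically the exponentials of a tree metric. The multiplicative three-time law of Cugliandolo and Kurchan holds for asymptotically almost all pairs of past times, weighted by the response, and their order parameter $P_d$ follows. If $C(t,s)$ is monotone in $s$, which we do not prove, the form $q\,h(s)/h(t)$ holds for all late times. The function $h$ is not determined.

PACS numbers 02.50, 05.40, 64.60, 75.10

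---

A glass quenched below its transition keeps relaxing, on a time scale set by its own age. The standard microscopic account is the solution of the spherical $p$-spin model by Cugliandolo and Kurchan [1], which followed the stationary analysis of ref. [2]. They divided the time plane into sectors suggested by numerical integration. In the resulting solution the energy tends to the threshold of the TAP landscape, the magnetization decays as a power, and the slow correlation factorizes as $q\,h(s)/h(t)$. Factorization distinguishes this model from those with ultrametric time scales [3].

Whether the dynamics selects this solution is a real question. The function $h$ has been disputed [4], and the picture can fail for mixtures of interactions [5]. On the rigorous side, the equations were derived in refs. [6,7] and analysed at high temperature in ref. [7]. Aging was proved for $p=2$ [8]. For $p\ge3$ there are non-sharp energy bounds [9], and Sellke identified the limiting energy as $T\to0$ [10]. We know of no published rate of convergence or three-time law for $p\ge3$ in the glassy phase.

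Our purpose is to obtain both, at every $0<T<T_d$. We find that:

*i.* Energy and memory relax at least as a power law, apart from a sparse set of times.

*ii.* The late correlations are those of points on a tree.

*iii.* The past times to which the system responds lie on a single branch, along which correlations multiply.

*iv.* Along this branch the fluctuation-dissipation ratio is the constant predicted in ref. [1].

The model has Hamiltonian $H=-\sum J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p}$ on $|\mathbf s|^2=N$. The couplings are Gaussian with variance $p!/(2N^{p-1})$, and the dynamics is Langevin with noise variance $2$. Put
$$k=p-1,\quad n=p-2,\quad \mu=p\beta^2/2,\quad f(c)=\mu\max(c,0)^k,\quad \Sigma=f'(C)\,G .$$
The correlation $C$ is symmetric, the response $G$ is causal, and $C(t,t)=G(t,t)=1$. For $t>s$,
$$\partial_tG(t,s)=-z(t)G(t,s)+\int_s^t\Sigma(t,u)G(u,s)\,du,\tag1$$
$$\partial_tC(t,s)=-z(t)C(t,s)+\int_0^t\Sigma(t,u)C(u,s)\,du+\int_0^sf(C(t,u))G(s,u)\,du,\tag2$$
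$$z(t)=1-p\beta\,\mathcal E(t)=1+p\int_0^tf(C(t,u))G(t,u)\,du,\tag3$$
where $\mathcal E$ is the energy per spin.

We use two published facts, with time rescaled by a factor $2$. With a soft spherical constraint and a Gaussian initial condition, the empirical correlation and integrated response converge as $N\to\infty$, locally uniformly and in all moments [6, Thm. 1.2]. As the constraint stiffens, these limits converge locally uniformly to the unique solution of (1)–(3), which has $0\le C\le1$ and $G\ge0$ [7, Prop. 1.1].

The condition $T<T_d$ means $\mu>k^k/n^n$. The function
$$\varphi(c)=\frac1{1-c}+f(1)-f(c)$$
then has a unique, nondegenerate minimum $q$ on $[0,1)$. It is the largest root of $(1-q)^2f'(q)=1$ in that interval. Set
$$b=1-q,\quad x=nb/q<1,\quad z_{th}=\varphi(q)=1-p\beta\,\mathcal E_{th},\quad \bar C=\min(C,q)/q .$$

**Theorem.** *Let $p\ge3$ and $0<T<T_d$. There are $A<\infty$ and a function $\varepsilon(t)\to0$ with $\int^\infty\varepsilon^A\,dt<\infty$ such that the following hold.*

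*i. For large $t$, all $s\le t$ and all $0\le l\le1/\varepsilon(t)$,*
$$|\mathcal E(t)-\mathcal E_{th}|\le\varepsilon(t),\qquad C(t,s)^{p-1}\le(1+s)\,\varepsilon(t),\qquad C(t+l,t)\ge q-\varepsilon(t).$$

*ii. For any four large times, with $\bar C_{ij}=\bar C(t_i,t_j)$,*
$$\bar C_{12}\bar C_{34}\ge\min(\bar C_{13}\bar C_{24},\,\bar C_{14}\bar C_{23})-O(\max_i\varepsilon(t_i)).$$

*iii. As $t\to\infty$,*
$$\iint_{C(t,v)\le C(t,u)\le q}\big|C(t,u)\,C(u,v)-q\,C(t,v)\big|\;G(t,u)\,G(t,v)\,du\,dv\to0 .$$

*iv. For every continuous $F$, as $t\to\infty$,*
$$\int_0^tF(C(t,u))\,G(t,u)\,du\to x\int_0^qF(c)\,dc+\int_q^1F(c)\,dc .$$

By Markov's inequality, $\varepsilon(t)\le t^{-1/(2A)}$ outside a set that occupies $O(\sqrt{t_*})$ of $[0,t_*]$. Also, for every waiting time $s$, the total time spent with $C(t,s)\ge c$ is $O\big(((1+s)/c^{p-1})^A\big)$.

Part *iv* gives $r\int C^{r-1}G\to1-q^r(1-x)$ for every integer $r\ge1$. This is the statement $P_d=x\delta_0+(1-x)\delta_q$ of ref. [1].

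**Corollary.** *Suppose also that $C(t,s)$ is nondecreasing in $s\in[0,t]$. Then there is a nondecreasing $h\to\infty$ such that $\bar C(t,s)-h(s)/h(t)\to0$ as $s\to\infty$, uniformly in $t\ge s$.*

Below, $K$, $O(\cdot)$ and $\lesssim$ involve constants that depend only on $p$ and $T$.

---

Before solving the equations we describe the geometry behind them. We use a Hilbert space form of the familiar tree expansion [11].

Let $\Omega$ be the set of finite rooted planar trees whose internal vertices have $k$ children and whose leaves carry labels in $[-1,\infty)$. The labels are given Lebesgue measure. Since $\Omega=[-1,\infty)\sqcup\Omega^k$, each $y\in L^2(\Omega)$ defines $y^{\otimes k}\in L^2(\Omega)$, which vanishes on single leaves.

The *level* of a tree is its largest label. Let $P_j$ restrict a function to trees of level at most $j$. Then $P_j(y^{\otimes k})=(P_jy)^{\otimes k}$.

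Define nonnegative functions $X_t$, by induction on the depth of the tree, through
$$X_t=G(t,0)\,1_{[-1,0)}+\sqrt2\,G(t,\cdot)\,1_{[0,t]}+\sqrt\mu\int_0^tG(t,u)\,X_u^{\otimes k}\,du.\tag4$$
Equations (1)–(3) imply
$$C(t,s)=G(t,0)G(s,0)+2\int G(t,u)G(s,u)\,du+\iint G(t,u)f(C(u,v))G(s,v)\,du\,dv .$$
Indeed, with the kernels frozen, both sides solve the same linear Volterra problem, namely (2) and its counterpart on the diagonal. Truncating (4) in depth gives the increasing Picard iterates of this equation. Hence $\langle X_t,X_s\rangle=C(t,s)$.

In particular $\|X_t\|=1$, $2\int G(t,u)^2du\le1$, and $z=1+p\sqrt\mu\,\langle X_t,X_t^{\otimes k}\rangle$ is bounded. Let $m_j(t)$ be the squared norm of $X_t$ on depths $\ge j$. Cauchy–Schwarz gives $m_{j+1}(t)\le\frac{\mu k}2\int_0^tm_j$, so
$$m_j(t)\le(\mu kt/2)^j/j!.\tag5$$

For $y\in L^2(\Omega)$, let $a_y$ assign to a tree of level $j$ the value $\|P_jy\|^2$. Put $g(a)=\sqrt k\,a^{n/2}$. Since $\|P_jy\|$ is continuous in $j$, the map $a_y$ carries $y^2$ to $da$ and $(y^{\otimes k})^2$ to $g(a)^2da$, both on $[0,\|y\|^2]$. Expanding the square below gives
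$$2\langle y,y^{\otimes k}\rangle=\frac{4\sqrt k}{p}\|y\|^p-\int_\Omega\frac{(y^{\otimes k}-g(a_y)y)^2}{g(a_y)}.\tag6$$
The bound obtained by dropping the last term is the algorithmic threshold of ref. [12]. We shall use its case of near equality.

---

We now turn to the dynamics, starting with nearby times. The only further input from finite $N$ is the entropy production inequality of Cugliandolo, Dean and Kurchan [13]. It gives a finite measure $\sigma$ such that, for $s\le s'\le t$,
$$\Big|C(t,s')-C(t,s)-\int_s^{s'}G(t,u)\,du\Big|^2+|z(s')-z(s)|^2\le(s'-s)\,\sigma([s,s']).\tag7$$

We recall the argument. In the soft model let $\mathcal U$ be the potential and $\varrho_u$ the density at time $u$, at fixed couplings. Put $\mathbf v_u=-\nabla\mathcal U-\nabla\log\varrho_u$. The mean of $|\mathbf v_u|^2/N$ is the rate of decrease of the free energy per spin. As $N\to\infty$, its time integral is bounded independently of the stiffness. This is because the initial free energy is bounded above, while the confining term bounds the equilibrium free energy from below.

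Integration by parts identifies the first difference in (7) with the mean of $N^{-1}\int_s^{s'}\mathbf s(t)\cdot\mathbf v_u\,du$. The change in energy is the mean of $N^{-1}\int_s^{s'}\nabla H\cdot\mathbf v_u\,du$. Itô's formula for $|\mathbf s|^2$ identifies the limiting energy with (3). The moments of $|\nabla H|^2/N$ are controlled by [6, (2.11)–(2.13)]. Now apply Cauchy–Schwarz, and take for $\sigma$ a multiple of a limit point of the dissipation measures.

Define
$$L(t)=\sup\{L\le t:\ \sigma((t-L,t+L))\le L^{-9}\}.$$
This function is $1$-Lipschitz and tends to infinity. By Fubini's theorem, the times with $l\le L(t)<2l$ have measure $O(l^{10})$. Hence $\int^\infty L^{-11}dt<\infty$.

For small constants $\kappa,\theta>0$ put
$$\tau=L^{\kappa/4},\quad \varepsilon=L^{-\theta},\quad Y_t=P_{t-\tau(t)}X_t,\quad y_t=Y_t/\|Y_t\|,\quad c(t,u)=\langle y_t,y_u\rangle .$$
We shall decrease $\theta$ finitely many times, and take $A=11/\theta$ at the end. Write $\chi(u,s)=\int_s^uG(u,v)\,dv$, extended symmetrically.

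**Lemma 1.** *For large $t$, with $\varepsilon=\varepsilon(t)$ and $\tau=\tau(t)$:*

*(a) $|z(t)-z_{th}|\le\varepsilon$, $\;|\|Y_t\|^2-q|\le\varepsilon$, and $\|y_t^{\otimes k}-g(a_{y_t})y_t\|\le\varepsilon$.*

*(b) If $t-3\tau\le s\le u\le t+3\tau$, then $\|y_u-y_t\|\le\varepsilon$ and*
$$|C(u,s)+\chi(u,s)-1|\le\varepsilon,\qquad-(1+u-s)^{-\kappa}-\varepsilon\le\chi(u,s)-b\le\varepsilon .$$
*If also $u-s\ge\tau/3$, then $\|P_sX_u-Y_t\|\le\varepsilon$.*

*(c) If $u\le t-\tau$ is large, then $C(t,u)=q\,c(t,u)+O(\varepsilon(t)+\varepsilon(u))$.*

*Proof.* Write $L=L(t)$ and $z=z(t)$, and consider times within $L/2$ of $t$. By (7), $C=1-\chi+O(L^{-4})$ and $z(u)=z+O(L^{-4})$ there. Integrating (1) gives
$$\partial_u\chi(u,s)=1-z\chi(u,s)+\int_s^u\chi(v,s)\,d_vf(1-\chi(u,v))+O(L^{-4}).\tag8$$

*The plateau.* Equation (8) has a comparison principle. Let $U$ be increasing with $U(0)\ne0$. Let $l$ be the smallest lag at which $\chi(s+l,s)=U(l)$ for some $s$. In the integral, replace $\chi(v,s)$ by $U(v-s)$, integrate by parts, and replace $\chi(u,v)$ by $U(u-v)$. Both replacements act in the same direction, and they produce
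$$\mathcal N(l)=U(l)\big[\varphi(1-U(l))-z\big]-\int_0^lU'(l-v)\big[f(1-U(v))-f(1-U(l))\big]dv .$$
Thus $\chi$ stays above $U$ if $U(0)<0$ and $U'<\mathcal N-KL^{-4}$. It stays below $U$ if $U(0)>0$ and $U'>\mathcal N+KL^{-4}$.

Let $q_*\ge q$ solve $\varphi(q_*)=\max(z,z_{th})$. Put $b_*=1-q_*$ and $\Delta=\min((z_{th}-z)_+,q/2)$. Take
$$U=b_*-(1+l)^{-\kappa}+\Delta(1+l)^\kappa,\qquad V=(1+l)^{-\kappa}+\Delta(1+l)^\kappa .$$
Then $V^2=(U-b_*)^2+4\Delta$. The shape of $\varphi$ makes the first term of $\mathcal N$ at least $c_0V^2$ as long as $U\le1+c_0$, for some $c_0>0$.

Next, $U'=\kappa V/(1+l)\le\kappa V^2$. For $v\le l$ and $R=((1+l)/(1+v))^\kappa$ we have $V(v)\le RV(l)$ and $U(l)-U(v)\le(R-1)V(l)$. So the integral in $\mathcal N$ is at most
$$K\kappa V^2\int_0^1w^{-1-\kappa}\big((1-w)^{-\kappa}-1\big)\,dw\lesssim\kappa V^2 .$$
For small $\kappa$, therefore, $U$ is a lower barrier. Since $\chi\le1+O(L^{-4})$, this forces $\Delta\lesssim L^{-\kappa}$.

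Since $\varphi'(q_*)\ge0$, the function $b_*+KL^{-\kappa}(1+l)$ is then an upper barrier for $l\le L^{\kappa/3}$. For such lags,
$$-(1+u-s)^{-\kappa}\le\chi(u,s)-b_*\le KL^{-\kappa/2}.\tag9$$

*The centre of the state.* Fix $s$. For $u,v\in[s,s+L^{\kappa/3}]$ let $Q(u,v)=\langle P_sX_u,P_sX_v\rangle$. This is the overlap of two copies of the system separated at time $s$ [14]. Let $\mathcal A=\partial_u+z(u)-\int_s^u\Sigma(u,\cdot)$ act on the first argument. By (4),
$$\mathcal A(C-Q)=2G(v,u)+\int_s^vG(v,v')\big[f(C(u,v'))-f(Q(u,v'))\big]dv' .$$

Up to $O(L^{-4})$, the function $\chi(u,s)-\chi(u,v)$ satisfies the same equation with $Q(u,v')$ replaced by $C(u,s)$ on the right. For $u>v$ this follows from (8) by one integration by parts. For $u<v$ one also uses the integrated adjoint of (1),
$$1-(z-f(1))\,\chi(v,u)=G(v,u)+\int_u^vG(v,v')f(C(v',u))\,dv'+O(L^{-4}).$$

Let $D=\chi(u,s)-\chi(u,v)-(C-Q)$. Then $D=Q-C(u,s)+O(L^{-4})$, and $D\le0$ at $u=s$. At a positive running maximum of $D$, with $c=C(u,s)$,
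$$\partial_uD\le\big[-z+f(1)-f(c)+b_*f'(c)+K(D+L^{-\kappa/2})\big]D+KL^{-4}.$$
At $c=q_*$ the first four terms in the bracket sum to at most $KL^{-\kappa}$. Their sum decreases in $c$ for $c\ge nb_*$, and $nb_*\le xq<q$. Together with (9), this bounds the bracket by $K(D+L^{-\kappa/2})$. Gronwall's lemma gives
$$\|P_sX_u\|^2\le C(u,s)+O(L^{-3}).\tag{10}$$

By (9), any two averages of $X$ over intervals of length $\ge\tau/3$ within $5\tau$ of $t$ have inner product $q_*+O(\tau^{-\kappa})$. These averages therefore agree within $O(\tau^{-\kappa/2})$. If $u-s\ge\tau/3$, then $P_sX_u$ has inner product $q_*+O(\tau^{-\kappa})$ with the average over $[s-\tau,s]$. By (10), $P_sX_u$ also agrees with these averages within $O(\tau^{-\kappa/2})$.

*The threshold.* Take $s=t-\tau$. By (4),
$$\sqrt\mu\,\langle Y_t,Y_t^{\otimes k}\rangle=\int_0^sG(t,u)f(C(t,u))\,du+\int_s^tG(t,u)f(\langle X_u,Y_t\rangle)\,du .$$
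Up to $O(\tau^{-\kappa/2})$, the last integral is $b_*f(q_*)$, and $\int_s^tGf(C)=\int_{q_*}^1f$. Using (3) and $z=\varphi(q_*)+O(L^{-\kappa})$, we get
$$p\sqrt\mu\,\langle Y_t,Y_t^{\otimes k}\rangle=q_*\big(b_*^{-1}+b_*f'(q_*)\big)+O(\tau^{-\kappa/2}).$$
By (6), the same quantity is $2q_*\sqrt{f'(q_*)}+O(\tau^{-\kappa/2})$ minus a multiple of the integral in (6).

Hence both that integral and $\big(1-b_*\sqrt{f'(q_*)}\big)^2$ are $O(\tau^{-\kappa/2})$. As $q$ is a simple root, $q_*-q\lesssim\tau^{-\kappa/4}$. This proves (a) and (b) for small $\theta$.

For (c), positivity gives $C(t,u)=\langle Y_t,X_u\rangle\ge\langle Y_t,Y_u\rangle$. Conversely, (7) and $G\ge0$ give $C(t,u)\le C(t,v)+O(\varepsilon(u))$ for $v\in[u,u+\tau(u)/2]$. This interval lies before $t$, because $\tau$ is $1$-Lipschitz. Average over $v$, and recall that the average of $X_v$ is within $O(\varepsilon(u))$ of $Y_u$. ∎

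*Proof of i.* The statements on the energy and the plateau are contained in Lemma 1. Let $\alpha_j$ be the norm of $y=y_t$ on depths $\le j$, with $\alpha_{-1}=0$.

The norm of $y^{\otimes k}$ on these depths is $\alpha_{j-1}^k$. The norm of $g(a_y)y$ there is at least $\alpha_j^k$, because $a_y$ is uniform under $y^2$. Lemma 1(a) thus gives $\alpha_j^k\le(j+1)\,\varepsilon(t)$.

Take $j$ of order $1+s+\log(1/\varepsilon)$ in (5). For $s\le t-\tau$ this gives
$$C(t,s)^k=\langle Y_t,X_s\rangle^k\lesssim(1+s)\,\varepsilon^{1/2}.$$
For later $s$ the bound is trivial, since $L(t)\le t$. Decreasing $\theta$ completes the proof. ∎

The case $j=0$ also shows that $\int_0^{t-\tau}G(t,u)^2du\to0$. Hence
$$\int_0^{t_0}G(t,u)\,du\to0\qquad\text{for each fixed }t_0.\tag{11}$$

---

We next compare distant times. For small $\eta$, call $t$ *$\eta$-regular* if $\varepsilon(t)\le\eta$.

In the proofs of Lemmas 2 and 3 we assume instead that $\varepsilon\le\eta^{B'}$. We call a quantity *tiny* if it is smaller than any prescribed power of $\eta$ once $B'$ is large. Dividing $\theta$ by $B'$ then gives the statements as written.

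**Lemma 2.** *There are functions $d(t,u)=\ell(u,t)\ge0$ with the following properties for $\eta$-regular times.*

*(a) If $c(t,u)\ge\eta^5$, then $c=e^{-d-\ell}(1+O(\eta))$.*

*(b) If $c(t,u),c(u,v)\ge\eta^2$, then $c(t,v)\gtrsim c(t,u)c(u,v)$ and, up to $O(\eta)$,*
$$(d-\ell)(t,v)=(d-\ell)(t,u)+(d-\ell)(u,v),$$
$$d(t,v)\le d(t,u)+\big(d(u,v)-\ell(t,u)\big)_+ .$$
*The inequality is an equality, up to $O(\eta)$, if $|d(u,v)-\ell(t,u)|\ge\eta$.*

In words, one goes from $t$ to $u$ by descending a distance $d$ towards the root of a tree, and then climbing a distance $\ell$ along another branch. We refer to (b) as the *composition rule*.

*Proof.* Let $e=\max(\varepsilon(t),\varepsilon(u))$ and $c_j=\langle P_jy_t,P_jy_u\rangle$, which increases with $j$. Use Lemma 1(a) in $c^k=\langle y_t^{\otimes k},y_u^{\otimes k}\rangle$. This gives
$$\int\Big[\big(\|P_jy_t\|\,\|P_jy_u\|\big)^n-c_j^n\Big]\,dc_j\lesssim e .$$
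The bracket is nonnegative. So there is a first level $j=j(t,u)$ with $c_j\ge c-\sqrt e$ at which the bracket is at most $K\sqrt e$.

If $c$ exceeds a fixed power of $\eta$, then $P_jy_t$ and $P_jy_u$ are parallel up to a tiny error. The parts above level $j$ have tiny overlap. Put $d=-\log\|P_jy_t\|$ and $\ell=-\log\|P_jy_u\|$. This proves (a).

For (b), let $j$ be the lower of $j(t,u)$ and $j(u,v)$. Up to tiny errors, all three vectors are parallel below level $j$, and
$$c(t,v)\ge\|P_jy_t\|\,\|P_jy_v\|\ge c(t,u)c(u,v).$$
Comparing norms at the lowest of the three branching levels shows that $d-\ell$ is additive. The first inequality above then gives the bound on $d(t,v)$.

By additivity we can assign heights to the three times, and a height to the branch point of each pair. The bound on $d$ says that each branch point is at least as high as the lower of the other two, up to a tiny error. So the two lowest branch points coincide, which is the case of equality. ∎

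*Proof of ii.* By Lemma 1, $\bar C=c+O(\varepsilon)$ for all pairs of large times. Take $\eta=\max_i\varepsilon(t_i)$. We may assume that the minimum in *ii* exceeds $K\eta$. Then all six overlaps exceed $\eta^3$.

Let $\mathsf h_i$ be the heights and $\mathsf h_{ij}$ the heights of the branch points. Then $c_{ij}=\exp(2\mathsf h_{ij}-\mathsf h_i-\mathsf h_j+O(\eta))$. The two lowest of $\mathsf h_{ij},\mathsf h_{jm},\mathsf h_{im}$ agree within $O(\eta)$ for every triple. Therefore
$$\mathsf h_{12}+\mathsf h_{34}\ge\min(\mathsf h_{13}+\mathsf h_{24},\,\mathsf h_{14}+\mathsf h_{23})-O(\eta).\qquad∎$$

---

We now consider the response to distant times. No bound on its integral is known in advance. We therefore work on an interval $W=[t_0,t_1]$, with $t_0$ large, on which
$$\int_{t_0}^tG(t,u)\,du\le2kb\qquad(t\in W).\tag{12}$$
No constant will depend on $t_1$, and we shall remove this assumption at the end. All times below belong to $W$. Set
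$$r(t,du)=b^{-1}G(t,u)\,1_{\{t_0\le u\le t-\tau(t)\}}\,du,\qquad\pi_t(du)=n^{-1}e^{d(t,u)-k\ell(t,u)}\,r(t,du).$$
The measure $\pi_t$ is restricted to $\eta$-regular $u$ with $c(t,u)\ge\eta$.

**Lemma 3.** *Let $t$ and $v$ be $\eta$-regular.*

*(a) For every interval $I$, $\;\pi_t\{u:d(t,u)\in I\}\le|I|+\eta$.*

*(b) Suppose $c(t,v)\ge\eta$. The $\eta$-regular $u$ with $c(u,v)\ge\eta$ and $d(v,u)\le d(v,t)-\eta$ have $r(t,\cdot)$-mass at most $\eta$.*

Part (b) says that no single side branch carries appreciable response.

*Proof.* Write $y=y_t$. Apply $P_{t-\tau}$ to (4), and use Lemma 1 and $b^2f'(q)=1$. On $\Omega^k$ this gives
$$\sqrt k\,y=y^{\otimes k}+b^{-1}\int_0^{t-\tau}G(t,u)\,(X_u/\sqrt q)^{\otimes k}\,du+O(\varepsilon(t)).\tag{13}$$

For (a), let $\psi$ be supported in $[\eta^3,1]$, with Lipschitz constant bounded by a fixed power of $1/\eta$. Pair (13) with $\zeta\otimes\zeta\otimes y^{\otimes(k-2)}$, where $\zeta=\psi'(a_y)\,y$. On the left we may replace $y$ by $y^{\otimes k}/g(a_y)$. Up to a tiny error the left side is
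$$\int_0^1a^{-n/2}\,d\big(\psi^2a^{k-2}\big)=\psi(1)^2+\frac n2\int_0^1\psi^2a^{k-3-n/2}\,da .$$

The first term on the right of (13) contributes $\psi(1)^2$. Every $u$ contributes a nonnegative amount, so we may keep only those counted by $\pi_t$. For these, Lemma 1(c) and $X_u\ge Y_u$ allow us to replace $X_u/\sqrt q$ by $y_u$. The integrand becomes $e^{k(d-\ell)}\psi(a)^2a^{k-2}$, with $a=e^{-2d}$.

Put $\Theta(d)=\psi(a)^2a^{k-2}e^{nd}$. We have shown that $\int\Theta(d)\,d\pi_t\le\int_0^\infty\Theta$ up to a tiny error. Choose $\psi$ so that $\Theta$ majorizes the indicator of $I\cap[0,\log(2/\eta)]$ and has integral at most $|I|+\eta/2$.

For (b), pair (13) with $\zeta\otimes y^{\otimes(k-1)}$, where now $\zeta=(1-P_{j(t,v)})\,y_v\ge0$. On the support of this function $a_y\gtrsim\eta^2$. Since $\langle y,\zeta\rangle$ is tiny, so is the left side. Each $u$ in the statement has $\langle y_u,\zeta\rangle\gtrsim\eta^2$ and $\langle y_u,y\rangle\gtrsim\eta^2$. The mass of these $u$ is therefore tiny. ∎

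We also need the slow form of eq. (1). For a smooth $\Phi$ on $W$, the adjoint of (1) gives
$$\Phi(t)=G(t,t_0)\Phi(t_0)+\int_{t_0}^tG(t,u)\Big[\Phi'(u)+z(u)\Phi(u)-\int_{t_0}^u\Sigma(u,v)\Phi(v)\,dv\Big]du .$$
By Lemma 1, $z(u)-\int_{u-\tau(u)}^u\Sigma(u,v)\,dv=1/b+O(\varepsilon(u))$.

Suppose $\Phi\ge0$, and that both $\varepsilon\Phi$ and the oscillation of $\Phi$ on every interval $[u-2\tau(u),u+2\tau(u)]$ are $O(\omega)$. Smooth $\Phi$ on the unit scale, and drop the terms at $t_0$, which have a favourable sign. We obtain
$$\int r(t,du)\,\Phi(u)\le b^{-1}\int_{t_0}^tG(t,u)\,\mathcal S\Phi(u)\,du+O(\omega),\tag{14}$$
where
$$\mathcal S\Phi(u)=\int\big(C(u,v)/q\big)^n\,\Phi(v)\,r(u,dv).$$
The term $\Phi(t)$ has cancelled against the contribution of $[t-\tau,t]$ on the left. If $t-\tau<t_0$, then (14) is trivial.

---

The central step is to show that the response is concentrated on $\ell=0$. Equation (14) will show that side branches can carry response only if their own side branches do. By Lemma 3(b), each generation of side branches uses a small fraction of the dissipation available to the previous one. On a finite interval this cannot continue indefinitely. The power-law estimates are what allow this induction to close.

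Let $M=3(A+2)$, and let $B$ be large in terms of $p$ and $M$. For small $\delta$ put $\eta=\delta^B$ and $\Lambda=\log(1/\delta)$. Define a measure on $W$ by
$$\nu(dv)=\Big(\varepsilon(v)^A+\int_{t_0}^{t_1+1}\varepsilon(u)^A\,G(u,v)\,du\Big)dv .$$
By Gronwall's lemma, (12) extends to $t\le t_1+1$ with a larger constant. So $\nu(W)\lesssim\int_{t_0}^\infty\varepsilon^A$, and we may assume $\nu(W)\le1$. By (1), $G(u',v)\gtrsim G(u,v)$ for $u\le u'\le u+1$. Hence, for every set $\mathcal V\subset W$,
$$\int_{\mathcal V}G(u,v)\,dv\lesssim\varepsilon(u)^{-A}\,\nu(\mathcal V).\tag{15}$$

Let $o$ be $\eta$-regular and $D\in[\delta,\Lambda]$. Call $(o,D)$ *$\delta$-light* if
$$\int e^{-M\ell(o,v)}\,\nu(dv)\le\eta^{A+1}.\tag{16}$$
The integral runs over $\eta$-regular $v$ with $c(o,v)\ge\eta$ and $d(o,v)\in[D-\delta,D+2\delta]$. Let $w$ be the tent function of height $2$ on $[D,D+\delta]$.

**Lemma 4.** *For $\delta\le\delta_0(p,T)$, every $\delta$-light pair satisfies*
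$$\delta^{-1}\int w(d(o,v))\;\ell(o,v)\,1_{\{\ell\le10\Lambda\}}\;\pi_o(dv)\le\delta^{1/5}.$$

*Proof.* For small enough $\delta$ the compact interval $W$ contains no $\eta$-regular time, and the claim is empty. It therefore suffices to deduce the claim at $\delta$ from the claim at $\delta'=8^{-5}\delta$. Put $\eta'=\delta'^B$.

We call $O(\delta^5)$ *negligible*. The errors in Lemmas 2 and 3 are multiplied below only by powers of $1/\delta$ that do not depend on $B$. They are therefore negligible, and we omit them.

For $\eta$-regular $v$ with $c(o,v)\ge\eta$, write
$$\rho(v)=d(o,v),\qquad\lambda(v)=\ell(o,v),\qquad\gamma(v)=D-\rho(v)+\lambda(v).$$
Thus $v$ hangs at distance $\lambda$ from the branch of $o$, at depth $\rho$. Its height above the point at depth $D$ is $\gamma$.

*The quantity to be bounded.* For $\rho(t)\le D-\delta^2/4$ define
$$N_t=\delta^{-1}\int w(\rho(v))\,\lambda(v)\,1_{\{\lambda\le10\Lambda\}}\,\pi_t(dv).$$
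On the support of this integral, $d(t,v)=\gamma(t)+\rho(v)-D$ and $\ell(t,v)=\lambda(v)$. So $N_t\lesssim\Lambda$ by Lemma 3(a).

Let $N(\rho)$ be the supremum of $N_t$ over $\rho(t)\le\rho$ and $\gamma(t)\le\Lambda$. It increases with $\rho$. By the pigeonhole principle there is $\rho_0\in[D-\delta^2,D-\delta^2/2]$ with
$$N(\rho_0+\sqrt\eta)\le N(\rho_0)+\delta .$$
Put $N=N(\rho_0)$. Since $N_o\le N$, it suffices to bound $N$. Fix $t$ with $\rho(t)\le\rho_0$, $\gamma(t)\le\Lambda$ and $N_t\ge N-\delta$.

*The test function.* Let $\mathcal V$ be the set of $v$ counted in (16) with $\lambda(v)\le11\Lambda$. Then $\nu(\mathcal V)\le\delta^{-11M}\eta^{A+1}$.

The part of $\mathcal V$ where $\varepsilon\ge\eta'/2$ has Lebesgue measure $O(\delta^{-11M}\eta)$. Since $\int G^2\le1$, it contributes negligibly to every integral below. Take
$$\Phi(v)=e^{-\gamma(v)}\,w(\rho(v))\,\lambda(v)\,1_{\{\lambda\le10\Lambda\}}\;\vartheta(\varepsilon(v)/\eta'),$$
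and set $\Phi=0$ where $\rho$ is undefined. Here $\vartheta$ is a Lipschitz cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

By Lemmas 1(b) and 2, (14) applies with negligible $\omega$. By the composition rule, its left side is
$$n\,e^{-\gamma(t)}\int e^{n\lambda}\,w(\rho)\,\lambda\,1_{\{\lambda\le10\Lambda\}}\,d\pi_t.\tag{17}$$

We now split the right side of (14) according to the position of $u$.

*Irrelevant times.* If $u$ is not $\eta$-regular, $\mathcal S\Phi(u)$ is negligible by (15). If $u$ is regular and $c(o,u)\le\delta^7$, it is negligible because $c(u,v)\Phi(v)\lesssim\Lambda\delta^{-1}c(o,u)$ up to negligible terms. For all other $u$ we have $\lambda(u)\le8\Lambda$, and
$$\mathcal S\Phi(u)\le n\,e^{-\gamma(u)}\int_{\operatorname{supp}\Phi}e^{-nd(u,v)}\,w(\rho(v))\,\lambda(v)\,\pi_u(dv).\tag{18}$$
If $\rho(u)>D+2\delta$, only $v$ with $d(u,v)=\lambda(u)+O(\eta)$ contribute. These are negligible by Lemma 3(a).

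*Upper times, $\rho(u)\le\rho_0+\sqrt\eta$.* These include the regular times in $[t-\tau,t]$. Here (18) gives $\mathcal S\Phi(u)\le n\delta\,e^{-k\gamma(u)}N_u$. The times with $\gamma(u)>\Lambda$ contribute $O(\delta^3\Lambda)$, by (12). The others have $N_u\le N+\delta$.

Upper times satisfy $d(t,u)\le\gamma(t)$ and $\gamma(u)=\gamma(t)-d(t,u)+\ell(t,u)$. By Lemma 3(a),
$$b^{-1}\int_{\rm upper}G(t,u)\,e^{-k\gamma(u)}\,du\le e^{-k\gamma(t)}\Big(1+\int_0^{\gamma(t)}ne^{ns}\,ds\Big)=e^{-\gamma(t)} .$$
Since $e^{-\gamma(t)}\ge\delta$, their total contribution is at most
$$n\delta\,e^{-\gamma(t)}\big(N+O(\delta\Lambda)\big).\tag{19}$$

*Middle times, $\rho_0+\sqrt\eta<\rho(u)\le D+2\delta$.* These have $\pi_t$-mass $O(\delta)$, and
$$e^{-\gamma(u)}\,r(t,du)=n\,e^{-\gamma(t)}e^{n\lambda(u)}\,\pi_t(du).$$
Write $\lambda=\lambda(u)$.

In (18), the $v$ with $d(u,v)\ge\lambda-\eta$ must have $d(u,v)\le\lambda+3\delta$. They contribute $O(\delta\Lambda e^{-n\lambda}e^{-\gamma(u)})$ to (18), and hence $O(\delta^2\Lambda e^{-\gamma(t)})$ to (14).

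The remaining $v$ lie in the same side branch as $u$. They have $\rho(v)=\rho(u)$ and $\lambda(v)=\lambda-d(u,v)+\ell(u,v)$. By Lemma 3(a) they contribute at most
$$e^{-\gamma(u)}\,w(\rho(u))\Big[\lambda-\frac{1-e^{-n\lambda}}n+E(u)\Big],\tag{20}$$
where
$$E(u)=\int_{\operatorname{supp}\Phi\,\cap\,\{d(u,v)<\lambda-\eta\}}ne^{-nd(u,v)}\,\ell(u,v)\,\pi_u(dv).$$

*The next generation is light.* Consider middle times $u$ with $w(\rho(u))>0$; we may take them to be $\eta'$-regular. We claim that, apart from a set of negligible $r(t,\cdot)$-mass, $(u,D')$ is $\delta'$-light for every $D'\in[\delta',\min(\Lambda,\lambda(u)-3\delta)]$.

Any $v$ counted in (16) for such a pair has $d(u,v)\le\lambda(u)-\delta$. Those with $e^{-\ell(u,v)}\le\eta^{1/3}$ contribute at most $\eta^{A+2}$ in total.

By the composition rule, every other such $v$ is counted in (16) for $(o,D)$, and
$$e^{-M\ell(u,v)}\lesssim\delta^{-10M}e^{-M\lambda(v)},\qquad d(v,u)\le d(v,t)-\delta/2 .$$
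By Lemma 3(b), each such $v$ is counted only for a set of $u$ of $r(t,\cdot)$-mass at most $\eta$. So these contributions, maximized over $D'$, have $r(t,du)$-integral $O(\delta^{-10M}\eta^{A+2})$. By Markov's inequality they exceed $\eta'^{A+1}/2$ only on a set of mass $O(\delta^{-10M}\eta)$. This proves the claim.

Apply the induction hypothesis to the pairs $(u,D')$ and integrate over $D'$. The values of $d(u,v)$ not covered lie within $3\delta$ of $0$ or of $\lambda$, or exceed $\Lambda-\delta$. By Lemma 3(a) they contribute $O(\delta\Lambda)$. Therefore
$$E(u)\le\delta'^{1/5}(1-e^{-n\lambda})+O(\delta^{1/2}).\tag{21}$$

*Conclusion.* Insert (17) and (19)–(21) in (14), and divide by $n\delta e^{-\gamma(t)}$. The term $\lambda$ in (20) cancels against (17). Writing $e^{n\lambda}=(e^{n\lambda}-1)+1$ in the error term of (21), we are left with
$$\big(1-n\delta'^{1/5}-O(\delta^{1/2})\big)\;\delta^{-1}\!\int_{\lambda\le10\Lambda}w(\rho)\,\frac{e^{n\lambda}-1}{n}\,d\pi_t\le N+O(\delta^{1/2}).$$

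By Lemma 3(a), $\delta^{-1}\int w(\rho)\,d\pi_t\le1+\delta$. Cauchy–Schwarz and $(e^{n\lambda}-1)/n\ge\lambda+n\lambda^2/2$ then bound the normalized integral below by $N_t+nN_t^2/3$. It follows that
$$N^2/4\le\big(\delta'^{1/5}+O(\delta^{1/2})\big)N+O(\delta^{1/2}).$$
Hence $N\le4\delta'^{1/5}+O(\delta^{1/4})\le\delta^{1/5}$. ∎

*Proof of iii and iv.* Fix $\delta$. For large $t_0$, every time in $W$ is $\eta$-regular and every pair is light. Integrate Lemma 4 over $D$, and use Lemma 3(a) for $d\le2\delta$. Then let $t_0\to\infty$ and $\delta\to0$. For all fixed $c_1,\ell_1>0$ we get
$$r\big(t,\{u:\ c(t,u)\ge c_1,\ \ell(t,u)\ge\ell_1\}\big)\to0,\tag{22}$$
uniformly in $t_1$ and $t\in W$. Since $r=ne^{-d+k\ell}\pi_t$, Lemma 3(a) now gives
$$\int F(c(t,u))\,r(t,du)\le n\int_0^1F+o(1)\tag{23}$$
for every continuous $F\ge0$ with $F(0)=0$.

We can now remove assumption (12). Fix $K_0\in(kb,2kb]$, and suppose that $\chi(t,t_0)$ first reaches $K_0$ at a time $t_1$. Then (12) holds on $[t_0,t_1]$. Lemma 1 and (23) with $F=c^n$ give
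$$z(t_1)-\int_{t_0}^{t_1}\Sigma(t_1,u)\,du\ge\frac1b\Big(1-\frac nk\Big)-o(1)=\frac1{kb}-o(1).$$
Integrating (1), we find $\partial_t\chi(t_1,t_0)\le1-K_0/(kb)+o(1)$. This is negative for large $t_0$, a contradiction. So (12) holds for every $t_1$, and by (11),
$$\limsup_{t\to\infty}\int_0^tG(t,u)\,du\le kb=1-q+xq.\tag{24}$$

Consider any limit point of the image of $G(t,u)\,du$ under $u\mapsto C(t,u)$. By Lemma 1, the recent times contribute $dc$ on $[q,1]$. By (23), the other times contribute at most $x\,dc$ on $(0,q]$, and possibly an atom at $0$.

Equation (3) and $z\to z_{th}$ fix the $k$-th moment of the limit, because
$$z_{th}=1+\mu\big(1-q^p+xq^p\big).$$
This moment requires equality in the bound $x\,dc$. Then (24) excludes the atom, which proves *iv*.

For *iii*, part *iv* lets us discard the pairs for which $C(t,v)$ is close to $0$, or $C(t,u)$ is close to $q$, or the two are close to each other. By (11) and (22), we may also assume that $u$ and $v$ are large and that $\ell(t,u)$ and $\ell(t,v)$ are small. The composition rule then gives $c(u,v)=c(t,v)/c(t,u)+o(1)$. Lemma 1 converts this into the statement for $C$. ∎

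*Proof of the Corollary.* Let $s\to\infty$ with $t\ge s$ and $c(t,s)$ bounded below. We first show that $\ell(t,s)\to0$. Suppose instead that $\ell(t,s)\ge2\ell_1>0$. By *iv*, (11) and (22), there are large times $v<s$ with $d(s,v)\to\ell_1$ and $\ell(s,v)\to0$. The composition rule gives $c(t,v)=e^{\ell_1}c(t,s)+o(1)$, contrary to monotonicity.

Additivity of $d-\ell$ now gives
$$\bar C(t,s)=\bar C(t,u)\,\bar C(u,s)+o(1)\qquad(s\le u\le t).$$
When the left side is small, this follows instead from the first inequality of Lemma 2(b).

Let $t_{j+1}$ be the first time after $t_j$ with $\bar C(t_{j+1},t_j)=\frac12$; it exists by *i*. Put $h(t)=2^j/\bar C(t,t_j)$ on $[t_j,t_{j+1}]$. The product rule gives $\bar C(t,s)-h(s)/h(t)\to0$. Since $\bar C\le1$, we may replace $h$ by its running maximum. ∎

---

The resulting picture is as follows. Local equilibrium places the centre of the occupied state at the largest energy gain that eq. (6) allows. Near equality in that bound arranges the late states on a tree. The tree alone would still permit other aging laws, including an ultrametric one. What selects the multiplicative law is the finite total dissipation, which prevents the response from spreading over indefinitely nested side branches.

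Three points remain open. We have not proved that $C$ is monotone. Without this, the trajectory might make excursions that leave no trace in the later response, which is why *iii* is stated with the weight $G$. Our power laws are upper bounds, with non-optimal exponents and a sparse exceptional set of times. Finally, we have not decided between the choice $h=t^\nu$ of ref. [1] and the stretched exponential proposed in ref. [4].
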